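# About √n Weighted Genes Approximate the Color Change Score of Every Partition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GENEPART method of Mumey, Showe and Showe scores a partition of $n$ samples by adding up the color changes and the black and white (B&W) changes of a set of genes. We ask how many of those genes the score really depends on. We prove that every gene set contains $O(\sqrt n\,\varepsilon^{-2}\log^8(n/\varepsilon))$ genes which, suitably weighted, give the score of every partition within a factor $1\pm\varepsilon$. For $n^{-1/4}\le\varepsilon\le 1/56$ this is optimal up to the logarithmic factor. General sparsification theorems give $O(n/\varepsilon^2)$ genes for the color criterion, and we show that a spectral sparsifier can require $\Omega(n^{2/3})$. The B&W criterion on its own can require $\Omega(n^{1-1/k})$ genes for a fixed number $k$ of classes of unrestricted size. Finally, we treat the problem of selecting $p$ genes out of $m$. Random thinning reduces it to selecting $O(\sqrt n\,\varepsilon^{-3}\log^3(nm/\varepsilon))$ genes, at a relative loss of $O(\varepsilon)$ in the score and in $p$.

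## INTRODUCTION

Clustering of expression data is often combined with a filter on the genes [15]. In GENEPART [10], each gene sorts the samples and is charged for the places where the class changes along this order. A sorted order is a Hamiltonian path, so discarding genes while preserving the score is a form of cut sparsification [4, 5] in which each path is kept or dropped as a whole. Any sum of positive semidefinite $n\times n$ matrices can be approximated by $O(n/\varepsilon^2)$ weighted terms [6]. Sums of symmetric submodular functions obey the same bound up to logarithms [7]. To our knowledge, these are the best stated bounds that apply to arbitrary Hamiltonian paths. The closest work is that of Basu, Kothari, Liu and Meka [3], who characterize, up to logarithms, the spectral sparsifiability of a given family of matrices. They show that polylogarithmically many generators suffice in a Cayley graph, while a family of perfect matchings can require linearly many members.

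We show that for Hamiltonian paths the answer is about $\sqrt n$. Approximating the Laplacians cannot give this bound, since that can take $n^{2/3}$ genes. The bound also covers the B&W term of the GENEPART score, which is a minimum of cut functions. In the next section we give the definitions and state the main theorem. We then prove a lemma that balances both criteria at once, and use it in a halving algorithm. Next we give the lower bounds. After that we turn to the selection problem, where the relevant genes change with the partition. We conclude with some open questions.

## DEFINITIONS

Let $V$ be a set of $n\ge2$ samples. Each gene $g$ comes with an order that sorts its expression values, with any ties broken once and for all. We regard this order as a path through $V$. Every order arises from tie-free values. Let $f_g(S)$ be the number of edges of the path with exactly one end in $S$. Then $f_g(S)=\mathbf 1_S^TL_g\mathbf 1_S$, where the path Laplacian $L_g$ has norm at most 4. Also

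$$1\le f_g(S)\le 2|S|\qquad(\emptyset\ne S\ne V).\tag{1}$$

A *partition* $P=\{P_1,\dots,P_k\}$ has $k\ge 2$ nonempty classes. The color change, B&W change and score of [10] are

$$c_g(P)=\tfrac12\sum_i f_g(P_i),\qquad b_g(P)=\min_i f_g(P_i),\qquad \mathrm{score}_g=c_g+b_g .$$

They satisfy $1\le b_g\le c_g<n$. For a gene set $G$ we write $c_G=\sum_{g\in G}c_g$. For weights $w$ we write $c_w=\sum_g w_gc_g$. We define $b_G$ and $b_w$ in the same way. Logarithms are to base 2, and $C,C_0,C_1,\dots$ are absolute constants.

## GENE PANEL PROBLEM

Input: A nonempty gene set $G$ and an accuracy $0<\varepsilon\le1/2$.

Output: Nonnegative weights $w$ on $G$, with few nonzero entries, such that every partition $P$ satisfies

$$|c_w(P)-c_G(P)|+|b_w(P)-b_G(P)|\le\varepsilon\,c_G(P).$$

We call $w$ an *$\varepsilon$-panel*. Its *size* is the number of nonzero weights. A panel preserves the total color change and the total score within $1\pm\varepsilon$, whatever the number and sizes of the classes.

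**Theorem 1:** Every gene set has an $\varepsilon$-panel of size $O(\sqrt n\,\varepsilon^{-2}\log^8(n/\varepsilon))$. With exponent 12 in place of 8, one can be found in randomized polynomial time.

## BALANCING THE TWO CRITERIA

We use two published inequalities.

*Matrix series* [13]. Let $B_g$ be symmetric $d\times d$ matrices with $\|\sum B_g^2\|\le\sigma$. If the $\xi_g$ are independent uniform signs or independent standard Gaussians, then $\Pr[\|\sum\xi_gB_g\|>t]\le 2de^{-t^2/2\sigma}$.

*Gaussian comparison* (Sudakov–Fernique, in the form of [14]). Let $\Gamma,\Gamma'$ be finite Gaussian vectors with equal means. If $\mathbb E(\Gamma_i-\Gamma_j)^2\le\mathbb E(\Gamma'_i-\Gamma'_j)^2$ for all $i,j$, then $\mathbb E\max\Gamma_i\le\mathbb E\max\Gamma'_i$.

**Lemma 1:** Let $A$ be a nonempty gene set. Suppose that positive semidefinite $d\times d$ matrices $B_g$ $(g\in A)$ and vectors $z_S$ $(S\subseteq V)$ satisfy

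$$f_g(S)=z_S^TB_gz_S,\qquad \|B_g\|\le\sigma,\qquad \sum_{g\in A}B_g\preceq I.$$

Put $F(P)=\sum_i\|z_{P_i}\|^2$, and let $R\ge\max(n,d,\max_PF(P))$. With probability at least $1-1/R$, uniformly random signs $\chi_g$ satisfy, for every partition $P$,

$$\Big|\sum_{g\in A}\chi_gc_g(P)\Big|+\Big|\sum_{g\in A}\chi_gb_g(P)\Big|\le C_0\sqrt{\sigma\log R}\;F(P).$$

**Proof:** We have $\sum B_g^2\preceq\sigma I$. Put $t=5\sqrt{\sigma\log R}$ and $Z=\|\sum\xi_gB_g\|$. The matrix series bound and its integral give

$$\Pr[Z>t]\le R^{-10},\qquad \mathbb E(Z-t)_+\le R^{-10}\sqrt\sigma .$$

Taking $\xi=\chi$, the color term is at most $tF(P)/2$ for all $P$, except with probability $R^{-10}$.

For the B&W term we use a standard contraction argument. Fix $k$. Let $P$ range over the ordered $k$-class partitions, together with one dummy index at which $b_g$, $F$ and all $f_g(P_i)$ are zero. With independent standard Gaussians $\gamma_g,\gamma_{gi}$, put

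$$\Gamma_P=\sum_g\gamma_gb_g(P)-tF(P),\qquad \Gamma'_P=\sum_{i}\sum_g\gamma_{gi}f_g(P_i)-tF(P).$$

The minimum of $k$ coordinates is 1-Lipschitz in the Euclidean norm, so Gaussian comparison applies. With $Z_i=\|\sum_g\gamma_{gi}B_g\|$ we have $\Gamma'_P\le R\sum_i(Z_i-t)_+$. Hence $\mathbb E\max\Gamma_P\le R^{-8}\sqrt\sigma$. Write $\gamma_g=\chi_g|\gamma_g|$ and apply Jensen's inequality to the absolute values. This gives

$$\mathbb E\max_P\Big[\sqrt{2/\pi}\sum_g\chi_gb_g(P)-tF(P)\Big]\le R^{-8}\sqrt\sigma .$$

The dummy index makes this maximum nonnegative. By Markov's inequality it is at most $\sqrt\sigma$, for every $k\le n$ and for both $\chi$ and $-\chi$, except with probability $2R^{-7}$.

Finally, $B_g\preceq I$ and (1) give $F(P)\ge1$, so $\sqrt\sigma\le tF(P)$. The B&W term is therefore at most $4tF(P)$. ∎

## ALGORITHM

The algorithm repeatedly sets aside the genes that matter too much to some cut, and halves the rest. Halving by random signs is a classical device [12]. Our task is to show that only about $\sqrt n$ genes need to be set aside.

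In this section $A$ is a nonempty set of at most $M$ genes, $f=\sum_{g\in A}f_g$, and $\Lambda=\log(9nM)$. We first express all cuts through a short list of sets. The next lemma is a form of Räcke's hierarchical decomposition [11]. We include a proof, which follows the bottom-up scheme of Li, Rao and Wang [8].

**Lemma 2:** There is a list of nonempty proper subsets of $V$, called *cells*, with two properties. Each sample lies in at most $\Lambda$ cells. Each $S\subseteq V$ has a representation

$$\mathbf 1_S=\text{constant}+\sum_{\text{cells }X}y_X\mathbf 1_X\qquad\text{with}\qquad\sum_Xy_X^2f(X)\le74\Lambda^2f(S).$$

**Proof:** We work in the multigraph formed by the paths of $A$. On the integers $0,\dots,3nM$ put $\varphi(t)=t\log t$, with $\varphi(0)=0$. This function is nondecreasing and $\Lambda$-Lipschitz. It satisfies $\varphi(a+b)\ge\varphi(a)+\varphi(b)+\min(a,b)$.

*One level.* Let $\mu$ be a nonnegative integer weighting of $V$ with $\mu(V)\le2nM$. Choose a division $\mathcal D$ of $V$ into one or more parts that minimizes

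$$4\Lambda\cdot(\text{number of edges between parts})+\sum_{Q\in\mathcal D}\varphi\big(\mu(Q)+f(Q)\big).$$

Let $\mu'(v)$ count the edges at $v$ that leave its part, and put $\nu=\mu+\mu'$. We claim that for every $U\subseteq V$,

$$\sum_{Q\in\mathcal D}\min\{\nu(Q\cap U),\nu(Q\setminus U)\}\le6\Lambda f(U),\tag{2}$$

$$\mu'(U)\le\tfrac12\mu(U)+4f(U).\tag{3}$$

Let $e_Q$ count the edges between $Q\cap U$ and $Q\setminus U$, so that $\sum e_Q\le f(U)$. Put $a=\nu(Q\cap U)$ and $b=\nu(Q\setminus U)$. Splitting $Q$ along $U$ adds $e_Q$ edges between parts, and replaces $\varphi(a+b)$ by $\varphi(a+e_Q)+\varphi(b+e_Q)$. Minimality gives $0\le 6\Lambda e_Q-\min(a,b)$. Summing over $Q$ proves (2).

For (3), remove $U$ from all the parts and make it a part of its own. Let $J$ count the edges that have both ends in $U$ and join different parts of $\mathcal D$. The number of edges between parts grows by at most $f(U)-J$. The term of an old part $Q$ grows by at most $\Lambda e_Q$. The new part contributes at most $\Lambda(\mu(U)+f(U))$. Minimality gives $J\le\frac32f(U)+\frac14\mu(U)$. Since $\mu'(U)\le2J+f(U)$, we obtain (3).

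*The cells.* Let $\mathcal D_0$ consist of the singletons, and let $\mu_0$ be the degree. From $\mu=\mu_i$ construct $\mathcal D_{i+1}$ and $\mu_{i+1}=\mu'$. By (3) with $U=V$, the total weight at least halves each time. So $\mu_L=0$ for $L=\lfloor\Lambda\rfloor$. As the multigraph is connected, $\mathcal D_L=\{V\}$.

For $0\le i<L$, the cells of level $i$ are the sets $Q\cap Q'$ with $Q\in\mathcal D_i$ and $Q'\in\mathcal D_{i+1}$, other than $\emptyset$ and $V$. They are disjoint, and each satisfies $f(X)\le(\mu_i+\mu_{i+1})(X)$.

*The representation.* Put $S_0=S$. For $i\ge1$, let $S_i$ be the union of the parts of $\mathcal D_i$ in which $S$ holds more than half of the weight $\mu_{i-1}+\mu_i$. By (2),

$$(\mu_{i-1}+\mu_i)(S\triangle S_i)\le6\Lambda f(S).$$

An edge leaving $S_i$ joins different parts of $\mathcal D_i$. It either leaves $S$ or has an end in $S\triangle S_i$. Thus $f(S_i)\le f(S)+\mu_i(S\triangle S_i)\le7\Lambda f(S)$.

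For $D_i=S_i\triangle S_{i+1}$ it follows that $\mu_i(D_i)\le12\Lambda f(S)$ and $f(D_i)\le14\Lambda f(S)$. Then (3) gives $\mu_{i+1}(D_i)\le62\Lambda f(S)$.

The function $\mathbf 1_{S_i}-\mathbf 1_{S_{i+1}}$ is constant on each $Q\cap Q'$. It equals $\pm1$ on $D_i$ and zero elsewhere. Its coefficients on the cells of level $i$ therefore satisfy

$$\sum_X y_X^2f(X)\le(\mu_i+\mu_{i+1})(D_i)\le74\Lambda f(S).$$

Now sum over $i<L$, noting that $\mathbf 1_{S_L}$ is constant. ∎

Given $\sigma>0$, call $g\in A$ *heavy* if $f_g(X)>\sigma f(X)$ for some cell $X$, and *light* otherwise.

**Lemma 3:** At most $2\Lambda n/(\sigma^2|A|)$ genes are heavy. With probability at least $1-1/(nM)$, random signs on the light genes satisfy, for every partition $P$,

$$\Big|\sum_{g\text{ light}}\chi_gc_g(P)\Big|+\Big|\sum_{g\text{ light}}\chi_gb_g(P)\Big|\le C_1\Lambda^{7/2}\sqrt\sigma\;c_A(P).$$

**Proof:** Suppose $X$ makes $g$ heavy. The two inequalities in (1) give $2|X|\ge f_g(X)>\sigma f(X)\ge\sigma|A|$. The sizes of the cells add up to at most $\Lambda n$, so at most $2\Lambda n/(\sigma|A|)$ cells are this large. Each of them makes fewer than $1/\sigma$ genes heavy. This proves the first claim.

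For the second, define $B_g$ on vectors indexed by the cells by

$$z^TB_gz=\frac1{2\Lambda}\sum_{\text{edges }uv\text{ of }g}\Big(\sum_Xz_X\frac{\mathbf 1_X(u)-\mathbf 1_X(v)}{\sqrt{f(X)}}\Big)^2 .$$

Each inner sum has at most $2\Lambda$ nonzero terms. By Cauchy–Schwarz, $B_g\preceq\mathrm{diag}(f_g(X)/f(X))$. Hence $\sum B_g\preceq I$, and $\|B_g\|\le\sigma$ for light $g$.

Take $(z_S)_X=y_X\sqrt{2\Lambda f(X)}$, with $y$ from Lemma 2. Then

$$z_S^TB_gz_S=f_g(S),\qquad\|z_S\|^2\le148\Lambda^3f(S).\tag{4}$$

So $F(P)\le296\Lambda^3c_A(P)$. Apply Lemma 1 with $R=296\Lambda^3nM$. ∎

The procedure is as follows. For a large constant $C$, take $M=\lceil Cn^2\varepsilon^{-2}\log n\rceil$ and $K=\lceil C\Lambda^{15/2}\sqrt n/\varepsilon^2\rceil$. Repeated draws of a gene are treated as separate genes.

Panel Algorithm

```
1. A = M genes drawn from G uniformly with replacement,
       each with weight |G|/M
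2. while (|A| > K) {
     σ = (2Λn)^(1/2) K^(-3/4) |A|^(-1/4)
     freeze the weights of the heavy genes; remove them from A
     give the remaining genes random signs
     if (more than half are positive) reverse all signs
     delete the negative genes
     double the weights of the positive genes
   }
3. return A and the frozen genes, with their weights
```

**Proof of Theorem 1:** The values $c_g(P)$ and $b_g(P)$ lie in $[1,n]$. By Chernoff's bound, step 1 estimates a given $c_G(P)$ or $b_G(P)$ within relative error $\varepsilon/8$, except with probability $2\exp(-\varepsilon^2M/(192n))$. There are at most $n^n$ partitions, so step 1 gives an $\varepsilon/4$-panel with high probability.

Each round at least halves $|A|$, so there are at most $1+\log M$ rounds. With probability at least $2/3$, step 1 succeeds and the bound of Lemma 3 holds in every round. Assume that this happens.

A round freezes at most $K(K/|A|)^{1/2}$ genes. These bounds are dominated by a geometric series, so the output has size at most $5K$. Since $\Lambda=O(\log(n/\varepsilon))$, this is within the stated size.

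Let $w$ be the current weights, including the frozen ones. All genes in $A$ have the same weight. So a round changes $c_w(P)$ and $b_w(P)$ by a total of at most $\delta\,c_w(P)$, where

$$\delta=C_1\Lambda^{7/2}(2\Lambda n)^{1/4}K^{-1/2}(K/|A|)^{1/8}.$$

These numbers are also dominated by a geometric series, and their sum is at most $\varepsilon/4$ when $C$ is large. Hence $c_w(P)\le(1+\varepsilon/4)e^{\varepsilon/4}c_G(P)\le2c_G(P)$ throughout. The total error is at most $(\varepsilon/4+2\cdot\varepsilon/4)c_G(P)$.

To run in polynomial time we avoid computing the cells. By (4), a light gene has $\max_Sf_g(S)/f(S)\le148\Lambda^3\sigma$. This maximum is the reciprocal of a sparsest cut value, so linear programming estimates it from above within a factor $O(\log n)$ [9]. Freeze the genes whose estimate exceeds a suitable $\sigma'=O(\Lambda^4\sigma)$. All of them are heavy at threshold $\sigma$, and all other genes are light at threshold $\sigma'$. The errors $\delta$ grow by a factor $O(\Lambda^2)$, which we offset by multiplying $K$ by $O(\Lambda^4)$. ∎

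## LOWER BOUNDS

We first show that both $\sqrt n$ and $\varepsilon^{-2}$ are needed. The idea is to make each gene act as one edge of a graph on about $\sqrt n$ vertices. The $\varepsilon^{-2}$ cost of ordinary cut sparsifiers is known [2], and we prove the version that we need directly.

**Theorem 2:** For all large even $n$ there is a tie-free gene set $G$ with the following property. Let $n^{-1/4}\le\varepsilon\le1/56$. If $w\ge0$ satisfies $|c_w(P)-c_G(P)|\le\varepsilon c_G(P)$ for all partitions into two equal classes, then $w$ has $\Omega(\sqrt n/\varepsilon^2)$ nonzero entries.

**Proof:** Let $N=\lfloor\sqrt n/2\rfloor$. Split half of the samples into blocks $X_1,\dots,X_N,Y_1,\dots,Y_N$ of size $N$ and a remainder. There is one gene for each pair $(i,j)$. It begins by alternating between $X_i$ and $Y_j$. It then lists the other blocks in order, and then the remainder. The other half of the samples is a copy of the first, and the gene finishes by listing the copy in the same way.

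Given $x,y\in\{\pm1\}^N$, color $X_i$ with $x_i$, color $Y_j$ with $y_j$, and color the remainder $+1$. Give the copy the opposite colors, so that the two classes have equal size. Let $r(x)$ count the sign changes along $x$. Gene $(i,j)$ has

$$c_{ij}(x,y)=(4N-2)\,I[x_i\ne y_j]+2r(x)+2r(y)+e$$

color changes, where $-8\le e\le7$. The term $e$ accounts for the omitted entries $x_i,y_j$ and for the junctions. In particular $c_{ij}\le9N$. Moreover, $c_{ij}(x,-y)-c_{ij}(x,y)$ is within 16 of $(4N-2)x_iy_j$.

Put $v_{ij}=w_{ij}/N^2$ and $u_{ij}=1/N^2$. At $x=\mathbf 1$, $y=-\mathbf 1$, every gene has at least $3N$ changes. This forces $\sum v_{ij}\le4$. Subtracting the guarantees at $(x,y)$ and $(x,-y)$ now gives

$$3N\,|x^T(v-u)y|\le18\varepsilon N+80 .$$

Write $v_i,u_i$ for the rows and maximize over $x$. For large $n$ we get, for every $y$,

$$\sum_i|\langle v_i-u_i,y\rangle|\le7\varepsilon.\tag{5}$$

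Average (5) over $y$, using Khintchine's inequality $\mathbb E|\langle a,y\rangle|\ge\|a\|_2/\sqrt2$. Since $\sum_i\|u_i\|_2=N^{-1/2}\le2\varepsilon$, we obtain $\sum_i\|v_i\|_2\le12\varepsilon$.

Suppose $v$ has $q$ nonzero entries. By (5) with $y=\mathbf 1$, at most $N/4$ rows have sum below $1/(2N)$. At most $N/2$ rows have more than $2q/N$ nonzero entries. By Cauchy–Schwarz, each remaining row has $\|v_i\|_2\ge\frac1{2N}\sqrt{N/(2q)}$. Therefore $\sqrt{N/(128q)}\le12\varepsilon$, which gives $q=\Omega(N/\varepsilon^2)$. ∎

Theorem 1 measures the B&W error against the color change, which is enough to preserve the score. Preserving the B&W total to its own relative accuracy is more expensive.

**Theorem 3:** Let $k,N\ge2$ and $n\ge8(k-1)N^k$. There is a tie-free set $G$ of $N^{k-1}$ genes such that any $w\ge0$ with $|b_w-b_G|\le b_G/2$ on all $k$-class partitions uses every gene.

For fixed $k$ this is $\Omega(n^{1-1/k})$ genes. Taking $N=2$ and $k$ as large as possible gives $\Omega(n/\log n)$.

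**Proof:** Let $m=N^{k-1}$. For $1\le i<k$ and $1\le a\le N$, form a region $R_{i,a}$ with two halves of $4m$ samples each. Every gene lists the regions in one fixed order, followed by any unused samples. Gene $\mathbf a=(a_1,\dots,a_{k-1})$ alternates between the halves in each region $R_{i,a_i}$. In every other region it lists the first half before the second.

A partition that has the first region as a class gives $b_g=1$ for every gene. Hence $\sum w_g\le3m/2$.

Now let $P_i$ be the first half of $R_{i,a_i}$ for $i<k$, and let $P_k$ be the rest. Gene $\mathbf a$ has B&W change at least $8m-1$. Any other gene lists some $P_i$ consecutively, so its B&W change is at most 2. If $w_{\mathbf a}=0$, then $b_w(P)\le3m<b_G(P)/2$. ∎

A similar example separates Theorem 1 from spectral sparsification.

**Theorem 4:** For large $n$ there is a tie-free set of $\Omega(n^{2/3})$ genes such that any $w\ge0$ with $\frac12\sum L_g\preceq\sum w_gL_g\preceq\frac32\sum L_g$ uses every gene.

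**Proof:** Put $r=\lceil5\sqrt m\rceil$, with $m$ as large as possible subject to $2rm\le n$. Form $m$ regions, each with samples numbered $0,\dots,2r-1$. Every gene lists the regions in order, followed by any unused samples. Gene $g$ lists region $g$ as $0,r,1,r+1,\dots,r-1,2r-1$, and every other region in increasing order. Testing on the indicator of the first region gives $\sum w_g\le3m/2$.

Let $x(t)=\min(t,2r-t)$ on region $g$, and let $x=0$ elsewhere. Then

$$x^TL_gx\ge\sum_{t=0}^{r-1}(r-2t)^2\ge r^3/3,$$

while $x^TL_hx\le2r$ for $h\ne g$. If $w_g=0$, the weighted form is at most $3rm<r^3/6$, a contradiction. ∎

## RANDOM THINNING

GENEPART does not fix its gene set in advance. Among $m$ genes, it minimizes $T_p(P)$, the sum of the $p$ smallest values of $\mathrm{score}_g(P)$. We now show that this problem also reduces to about $\sqrt n$ selected genes, if some slack in $p$ is allowed. The reduction uses no weights and does not look at the data. In this section $0<\varepsilon\le1/4$ and $\ell=\log(nm/\varepsilon)$.

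**Theorem 5:** Let $p\le m$ and $q$ be integers with $C\sqrt n\,\ell^3/\varepsilon^3\le q\le(1-\varepsilon)p$. Keep each gene independently with probability $\rho=q/((1-\varepsilon)p)$. Let $T'_q(P)$ be the sum of the $q$ smallest scores among the kept genes, and put $p'=\lfloor(1-2\varepsilon)p\rfloor$. With probability at least $1-1/n$, at least $q$ genes are kept and every partition satisfies

$$\frac{T_{p'}(P)}{1+\varepsilon}\le\frac{T'_q(P)}{\rho}\le(1+\varepsilon)\,T_p(P).$$

Consequently, an optimal partition for the thinned instance has $p'$ genes in the full data whose total score is at most $(1+\varepsilon)^2$ times the original optimum. This holds under any constraints on the number or sizes of the classes.

For the proof, fix an integer $\tau\ge1$. Call a gene *low* for $P$ if its score is at most $\tau$, and *high* if its score exceeds $(1+\varepsilon)\tau$. A gene set $D$ is *shattered* if every assignment of low and high to $D$ is realized by some partition.

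**Lemma 4:** A shattered set has $O(\sqrt n\,\ell/\varepsilon)$ genes.

**Proof:** Let $d=|D|$. A fixed gene is low for at most $n^{2\tau}$ partitions, because such a partition is described by at most $\tau$ change positions and the new color at each. Thus $2^{d-1}\le n^{2\tau}$, and so $d\le3\tau\log n$.

For a second bound, put $\lambda=C_2\ell/\varepsilon^2$ and $H=\lambda I+\sum_{g\in D}L_g$. Apply Lemma 1 with

$$B_g=H^{-1/2}L_gH^{-1/2},\qquad z_S=H^{1/2}\mathbf 1_S,\qquad\sigma=4/\lambda,\qquad R=2nm+\lambda n.$$

Here $F(P)=2c_D(P)+\lambda n$. For large $C_2$ we have $C_0\sqrt{\sigma\log R}\le\varepsilon/8$. Since $c_g\le\mathrm{score}_g$, there are signs such that, for all $P$,

$$\sum_{g\in D}(\chi_g-\varepsilon/4)\,\mathrm{score}_g(P)\le\varepsilon\lambda n/8 .$$

The same holds for $-\chi$, so we may assume that at least half of the signs are positive. Choose $P$ for which the positive genes are high and the others are low. The left side is then at least

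$$\frac{d\tau}2\big[(1-\varepsilon/4)(1+\varepsilon)-(1+\varepsilon/4)\big]\ge\frac{\varepsilon d\tau}8 .$$

Hence $d\le\lambda n/\tau$. Multiplying the two bounds gives $d^2\le3\lambda n\log n$. ∎

**Proof of Theorem 5:** We use the disambiguation theorem of Alon, Hanneke, Holzman and Moran [1]. Suppose that a family of partial Boolean functions on $m\ge2$ points shatters no set of more than $d$ points, where $d\ge1$. The theorem gives a family of $m^{O(d\log m)}$ total functions that contains an extension of each partial function.

Apply it to the low and high patterns for each $\tau=1,\dots,2n$, with $d$ from Lemma 4. Include also the empty set and the set of all genes. As scores are integers between 1 and $2n$, we obtain a family $\mathcal F$ of $\exp(O(\sqrt n\,\ell^3/\varepsilon))$ gene sets with the following property. For every $P$ and every real $\tau\ge0$, some $X\in\mathcal F$ satisfies

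$$\{g:\mathrm{score}_g(P)\le\tau\}\subseteq X\subseteq\{g:\mathrm{score}_g(P)\le(1+\varepsilon)\tau\}.\tag{6}$$

Let $X'$ be the kept part of $X$. By Chernoff's bound,

$$\big|\min(p,|X'|/\rho)-\min(p,|X|)\big|\le\varepsilon p\tag{7}$$

except with probability $2e^{-\varepsilon^2q/3}$. (If $|X|>p$, apply the bound to a fixed subset of size $p$.) For large $C$, (7) holds for all $X\in\mathcal F$ with probability at least $1-1/n$. Applied to the set of all genes, it shows that at least $q$ are kept.

Fix $P$. Let $h(\tau)$ be the number of genes with score at most $\tau$. Let $h'(\tau)$ be $1/\rho$ times the number of kept genes with score at most $\tau$. Cap both functions at $p$. By (6) and (7),

$$h'((1+\varepsilon)\tau)\ge h(\tau)-\varepsilon p,\qquad h((1+\varepsilon)\tau)\ge h'(\tau)-\varepsilon p .$$

For $j\le p$ we also have

$$T_j(P)=\int_0^\infty(j-h(\tau))_+\,d\tau,\qquad \frac{T'_q(P)}\rho=\int_0^\infty\big((1-\varepsilon)p-h'(\tau)\big)_+\,d\tau .$$

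Rescaling $\tau$ by $1+\varepsilon$ and substituting the two inequalities gives the two bounds of the theorem. ∎

The factor $\sqrt n$ is needed here too. Take the genes of Theorem 3 with $k=2$, $n=8N^2$ and $N$ divisible by 4. Let $p=m=N$, $\varepsilon=1/8$ and $q\le N/16$. By Markov's inequality, at most $N/4$ genes are kept with probability at least $5/7$. Suppose this happens and at least $q$ genes are kept. Let one class consist of the first halves of the regions of the discarded genes. Kept genes score at most $4N$, and discarded genes score at least $14N$. So $T'_q/\rho\le3.5N^2$ while $T_{p'}\ge7N^2$, and the conclusion of Theorem 5 fails.

## DISCUSSION AND FUTURE WORK

We have determined, up to logarithmic factors, how many weighted genes are needed to carry the GENEPART score when $n^{-1/4}\le\varepsilon\le1/56$. The square root comes from the two sides of (1). Every gene crosses every cut, so a gene can stand out among $m$ others only on a set of about $m$ samples or more. There is room for only about $n/m$ such cells, and the two quantities meet at $m=\sqrt n$.

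The results are asymptotic. With our constants and logarithmic factors they give no reduction on a 30-sample data set such as that of [10]. It would be useful to know whether $O(\sqrt n/\varepsilon^2)$ genes always suffice. We have also not determined the best panel size for $\varepsilon$ well below $n^{-1/4}$. Finally, for the B&W criterion alone, Theorems 1 and 3 agree up to logarithms when $k=2$, since then $b_g=c_g$. We do not know whether the exponent $1-1/k$ is correct for three or more classes.

## REFERENCES

1. Alon, N., S. Hanneke, R. Holzman, S. Moran. 2021. *A theory of PAC learnability of partial concept classes.* FOCS; arXiv:2107.08444.
2. Andoni, A., J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. 2016. *On sketching quadratic forms.* ITCS.
3. Basu, A., P. Kothari, Y. Liu, R. Meka. 2025. *Sparsifying sums of positive semidefinite matrices.* arXiv:2508.08169.
4. Batson, J., D. Spielman, N. Srivastava. 2012. *Twice-Ramanujan sparsifiers.* SIAM Journal on Computing, 41.
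5. Benczúr, A., D. Karger. 1996. *Approximating s-t minimum cuts in Õ(n²) time.* STOC.
6. de Carli Silva, M., N. Harvey, C. Sato. 2016. *Sparse sums of positive semidefinite matrices.* ACM Transactions on Algorithms, 12.
7. Jambulapati, A., J. Lee, Y. Liu, A. Sidford. 2023. *Sparsifying sums of norms.* FOCS.
8. Li, J., S. Rao, D. Wang. 2025. *Congestion-approximators from the bottom up.* SODA.
9. Linial, N., E. London, Y. Rabinovich. 1995. *The geometry of graphs and some of its algorithmic applications.* Combinatorica, 15.
10. Mumey, B., L. Showe, M. Showe. *A combinatorial approach to clustering gene expression data.*
11. Räcke, H. 2002. *Minimizing congestion in general networks.* FOCS.
12. Talagrand, M. 1990. *Embedding subspaces of $L_1$ into $\ell_1^N$.* Proceedings of the AMS, 108.
13. Tropp, J. 2012. *User-friendly tail bounds for sums of random matrices.* Foundations of Computational Mathematics, 12.
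14. Vitale, R. 2000. *Some comparisons for Gaussian processes.* Proceedings of the AMS, 128.
15. Xing, E., R. Karp. 2001. *CLIFF: clustering of high-dimensional microarray data via iterative feature filtering using normalized cuts.* Bioinformatics, 17.
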